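# The Price of Choosing the Bandwidth in Localized Conformal $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized conformal $p$-value is valid at every fixed bandwidth. We determine how large its type I error can become when the bandwidth is chosen from an interval $[h_-,h_+]$ after looking at the data. Write $L=\log(h_+/h_-)$. For the Gaussian kernel in any fixed dimension $d$, the worst-case error at level $\alpha\to0$ has order $\alpha L\{\log(1/\alpha)\}^{3/4}$. Hence no constant factor restores validity, however short the interval is. In high dimension we find the worst-case error together with its leading constant. For the box kernel the order is $\min\{1,\alpha(1+dL)\}$, with no logarithm, and the smallest $p$-value over all bandwidths becomes valid when multiplied by $1+2dL$. Finally, we give two modified sampling schemes that reduce or remove the cost of selection.

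## 1 Introduction

Conformal inference turns the score of any machine learning model into a $p$-value with a finite-sample guarantee. To detect departures in the conditional law of a response, Wu, Lu, Wang and Zou (2024) inverted the randomly localized prediction sets of Hore and Barber (2025). Their localized conformal $p$-value (LCP) ranks the test score among calibration points near a random *anchor*, which is a noisy copy of the test covariate. For every bandwidth $h$ fixed in advance,
$$\Pr(p_h\le\alpha)\le\alpha. \tag{1}$$
They apply the LCP to outlier detection, data selection and label screening.

Wu et al. also observe that the LCP is not uniformly more powerful than the unweighted conformal $p$-value. As $h$ decreases, it moves from the unweighted $p$-value to pure noise (their Remark 1). A good bandwidth depends on how dense and how heterogeneous the data are near the test point. An analyst is therefore tempted to inspect the data first and then run the method with a bandwidth $\hat h$ that seems suitable.

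We ask what remains of (1) in that case. With finitely many candidates there is a union bound. With an interval of candidates it is not evident that any guarantee survives, because $h$ changes both the weights and the law of the anchor. Small levels matter most, since multiple testing compares $p$-values with thresholds that shrink with the number of hypotheses.

### 1.1 Our contributions

- For the Gaussian kernel in fixed dimension, we prove matching upper and lower bounds of order $\alpha L\{\log(1/\alpha)\}^{3/4}$. The exponent comes from planar convex geometry.
- For the Gaussian kernel in high dimension, we determine the worst-case error up to universal constants, and asymptotically with its exact constant.
- For the box kernel, we show that the inflation factor has order $1+dL$ until the error saturates. The box kernel is thus safer at very small levels, and the Gaussian kernel is safer in high dimension.
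- We give three valid ways to choose the bandwidth, with explicit corrections.

The upper bounds hold for every sample size, distribution, score and selection rule. The lower bounds use rules that see only the test covariate.

### 1.2 Related works

- **Localized conformal inference.** Localization was introduced by Guan (2023), and the random anchor by Hore and Barber (2025), building on Tibshirani et al. (2019). Conrad et al. (2026) and Min, Peng and Zou (2026) quantify the bias and effective sample size at a given bandwidth. To our knowledge, the error under arbitrary selection from a continuum of bandwidths has not been studied.
- **Selection among conformal procedures.** Liang, Zhu and Barber (2024), Hegazy et al. (2025) and Wang and Wang (2026) design selection or recalibration schemes that preserve coverage. Our main results leave the LCP unchanged and place no condition on the selection rule.
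- **Bandwidth snooping.** Armstrong and Kolesár (2018) ask the analogous question for kernel estimators, and answer it through a Gaussian process limit indexed by $\log h$. Our setting is distribution-free and finite-sample, so no such limit is available.

### 1.3 Organization and notations

Section 2 defines the worst-case error and states the main results. Section 3 gives valid selection methods, and Section 4 concludes. Proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\mathbb I\{\cdot\}$ for the indicator. The letters $c,C$ denote positive universal constants, and $C_d$ depends only on $d$. Their values may change from line to line.

## 2 Localized conformal $p$-values with a selected bandwidth

### 2.1 Recap: random localization

Let $(X_i,Y_i)$, $1\le i\le n+1$, be i.i.d. with $X_i\in\mathbb R^d$. The first $n$ points form the calibration set and the last is a null test point. Let $V_i=V(X_i,Y_i)$ for a score $V$ trained on independent data.

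For a symmetric density $K$, put $K_h(x)=h^{-d}K(x/h)$. Draw $Z\sim K$ and $\xi\sim{\rm U}[0,1]$ independently, and set $\tilde X=X_{n+1}+hZ$. The LCP is
$$p_h=\frac{\sum_{i=1}^nK_h(\tilde X-X_i)\,\mathbb I\{V_{n+1}\le V_i\}+\xi K_h(\tilde X-X_{n+1})}{\sum_{i=1}^{n+1}K_h(\tilde X-X_i)}. \tag{2}$$
We study the standard Gaussian kernel and the box kernel, which is uniform on the unit Euclidean ball.

### 2.2 From fixed to selected bandwidths

A *selection rule* is a random variable $\hat h\in[h_-,h_+]$ such that $Z$ is independent of $(\text{data},\xi,\hat h)$. In words, the analyst sees everything, picks a bandwidth, and then draws the anchor. Define
$$S_K(\alpha,d,L)=\sup\Pr(p_{\hat h}\le\alpha),$$
where the supremum is over $n$, the distribution, the score and the rule. By scaling, the interval enters only through $L=\log(h_+/h_-)>0$. We write $S_{\rm G}$ and $S_{\rm box}$ for the two kernels. Since (1) is an equality for continuous scores, $S_K\ge\alpha$.

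### 2.3 Worst-case type I error

**Theorem 1** (Gaussian kernel, fixed dimension). *Let $\ell=\log(1/\alpha)\ge1$. Then*
$$S_{\rm G}(\alpha,d,L)\le C_d\,\alpha\,(\ell^{1/4}+L\ell^{3/4}).$$
*For every $d$ and $L$, and all sufficiently small $\alpha$,*
$$S_{\rm G}(\alpha,d,L)\ge c\,\alpha L\ell^{3/4}.$$

Thus no constant multiple of $p_{\hat h}$ is a valid $p$-value in general, even for $d=1$ and $\hat h\in[1,1.01]$. A small value $p$ must be recalibrated to order $Lp\{\log(1/p)\}^{3/4}$.

The exponent has the following heuristic explanation. At level $\alpha$, the relevant covariates lie about $t=\sqrt\ell$ bandwidths from the anchor $a$. Their relative log-weights are linear in $(a/h^2,1/h^2)$. The pairs $(a,h)$ at which a point is rejected therefore form, locally, a convex set that shrinks as the score decreases. After rescaling, a point that cuts a cap of depth $1/t$ from this set adds about $\alpha/t$ to the error. A unit square allows about $t^{3/2}$ such cuts, and the bandwidth range contains $Lt$ unit squares. The total is $\alpha Lt^{3/2}$.

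For the next result, put
$$s=\min\{1,\alpha(1+L\sqrt d)\},\qquad \ell_*=\log(e/s),\qquad \Psi=\min\{1,\alpha(1+L\sqrt{d\ell_*})\}.$$

**Theorem 2** (Gaussian kernel, high dimension).

*(i) If $d\ge\ell_*$, then $c\Psi\le S_{\rm G}(\alpha,d,L)\le C\Psi$.*

*(ii) Along any sequence with $\ell_*\to\infty$, $d/\ell_*\to\infty$ and $L\sqrt{d\ell_*}\to\infty$,*
$$S_{\rm G}(\alpha,d,L)=\{2+o(1)\}\,\alpha L\sqrt{d\ell_*}.$$

**Theorem 3** (Box kernel). *For all $\alpha\in(0,1)$, $d$ and $L$,*
$$c\min\{1,\alpha(1+dL)\}\le S_{\rm box}(\alpha,d,L)\le\alpha(1+2dL).$$
*Moreover, if the same $Z$ and $\xi$ are used at every bandwidth, then*
$$\Pr\Big(\inf_{h_-\le h\le h_+}p_h\le\alpha\Big)\le\alpha(1+2dL). \tag{3}$$

**Remark 1.** Suppose $\hat h=h(X_{n+1})$ for a function $h(\cdot)$ declared in advance. Giving point $i$ the weight $K_{h(X_i)}(\tilde X-X_i)$ then restores validity, because Hore and Barber (2025) allow asymmetric kernels. That repair needs the bandwidth that would have been chosen at every calibration point. Our theorems concern formula (2) itself, and also cover informal choices.

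## 3 Applications to bandwidth selection

### 3.1 Scanning all bandwidths

By (3), $(1+2dL)\inf_hp_h$ is a valid $p$-value for the box kernel. The analyst may therefore inspect the whole curve $h\mapsto p_h$.

This extends to the label screening procedure of Wu et al. (2024). There, the $p$-value of each null label is at least the LCP whose score is the maximum score over null labels. Applying (3) to that LCP shows that screening at level $\alpha/(1+2dL)$ controls the family-wise error rate at $\alpha$, even if each label uses its most favorable bandwidth.

### 3.2 Randomizing the radius

After choosing $\hat h$, draw an independent chi variable $\chi_{d+2}$ with $d+2$ degrees of freedom. Let $p^{\rm r}$ be the box-kernel LCP with radius $\hat h\chi_{d+2}$. The anchor is then exactly $N(X_{n+1},\hat h^2I_d)$, as for the Gaussian LCP. The weights are the indicator of a random level set of the Gaussian kernel.

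**Theorem 4.** *For every selection rule, $\Pr(p^{\rm r}\le\alpha)\le\alpha\{1+L\sqrt{(d+2)/\pi}\}$.*

This keeps the $\sqrt d$ dependence of Theorem 2 and removes the logarithm. The proof is a maximal leakage argument, as in Esposito, Gastpar and Issa (2021).

### 3.3 Refining the anchor

Fix $h_1>\dots>h_m$ and an independent Brownian motion $B$ in $\mathbb R^d$. Let $p^{(k)}$ be the Gaussian LCP with bandwidth $h_k$ and anchor $\tilde X_k=X_{n+1}+B(h_k^2)$. This coupling is borrowed from Brownian noise reduction in privacy (Whitehouse et al., 2022). Let $\mathcal G_k$ be generated by $\tilde X_1,\dots,\tilde X_k$ and the unordered collection of all $n+1$ observations.

**Theorem 5.** *For any stopping time $\hat k\in\{1,\dots,m\}$ of $(\mathcal G_k)$, we have $\Pr(p^{(\hat k)}\le\alpha\mid\mathcal G_{\hat k})\le\alpha$, with equality for continuous scores.*

For example, one may shrink the bandwidth until the pooled scores near the anchor look homogeneous. This costs nothing as long as the rule is not told which observation is the test point.

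## 4 Concluding remarks

We close with two limitations. First, our constant $C_d$ grows exponentially in $d$, and we have not determined the order of $S_{\rm G}$ when $1\ll d\ll\log(1/\alpha)$. Our Gaussian upper bounds also require the bandwidth to be chosen before the anchor is drawn.

Second, the lower bounds use specially built distributions and large samples, so they describe the guarantee and not typical data. Rules that never see the test point, such as cross-validation on the calibration set, may have a smaller worst case.

# Appendix

## A Technical details

### A.1 Two reductions

**Upper bounds.** Sort the $n+1$ observations by decreasing score, breaking ties at random. The position $I$ of the test point is uniform and independent of the sorted list. Hence $U=(I-1+\xi)/(n+1)$ is uniform on $[0,1]$ given that list.

Condition on the list, and let $x(u)$ be the covariate in position $\lceil(n+1)u\rceil$. Define
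$$F_h(a,u)=\int_0^uK_h(a-x(v))\,dv,\qquad \bar p_h=\frac{F_h(\tilde X,U)}{F_h(\tilde X,1)}.$$
Then $\bar p_h\le p_h$, with equality when there are no ties. For fixed $h$, the pair $(U,\tilde X)$ has density $K_h(a-x(u))$. The probability integral transform gives
$$\bar p_h\sim{\rm U}[0,1]\quad\text{given the sorted list and }\tilde X. \tag{4}$$

The pair $(U,\hat h)$ can be generated from $U$ and an independent seed. After conditioning on the seed, $\hat h=h(U)$ for a measurable function $h(\cdot)$. It therefore suffices to bound $\mathfrak m(\mathcal R)$, where
$$\mathfrak m(du,da)=K_{h(u)}(a-x(u))\,du\,da,\qquad \mathcal R=\{(u,a):F_{h(u)}(a,u)\le\alpha F_{h(u)}(a,1)\}.$$
Under $\mathfrak m$, the vector $z=(a-x(u))/h(u)$ has density $K$.

**Lower bounds.** Take a covariate law $P$ and a group index $k(x)\in\{0,1,\dots\}$. Let $V=Y=-k(X)+{\rm U}[0,1]$, and let $\hat h$ be a function of $X_{n+1}$. By the law of large numbers, the limit of $p_{\hat h}$ as $n\to\infty$ is at most
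$$p_\infty=\frac{\int\mathbb I\{k(x)\le k(X_{n+1})\}K_{\hat h}(\tilde X-x)P(dx)}{\int K_{\hat h}(\tilde X-x)P(dx)}. \tag{5}$$
Fatou's lemma gives $S_K\ge\Pr(p_\infty<\alpha)$.

### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $K$ be Gaussian, let $b,\delta>0$, and put $b'=be^{2\delta}+d(e^{2\delta}-1)$. Then*
$$\mathfrak m\big(\mathcal R\cap\{\big||z|^2-d\big|\le b\}\big)\le\alpha(1+\delta\sqrt{2d})\big(2\lceil L/\delta\rceil+b'L\big).$$

*Proof.* Put $\lambda=\log h$, so that $\partial_\lambda\log K_h(x)=|x|^2/h^2-d$. Cut the range of $\lambda$ into $\lceil L/\delta\rceil$ intervals of equal length $\delta'\le\delta$, and fix one interval $J$. The envelope $\bar f(a)=\sup_{\log h\in J}F_h(a,1)$ satisfies
$$\int\bar f\le1+\delta\,\mathbb E|\chi_d^2-d|\le1+\delta\sqrt{2d}.$$

Fix $a$. Let $E$ be the set of $u$ with $\lambda(u)=\log h(u)\in J$, $(u,a)\in\mathcal R$ and $\big||z|^2-d\big|\le b$. Let $w$ be the measure $K_{h(u)}(a-x(u))\,du$ on $E$, with total mass $W$.

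For $v\in E$, the function $\lambda\mapsto\log K_h(a-x(v))$ is $b'$-Lipschitz on $J$. So every $u\in E$ satisfies
$$\int_{v\le u}e^{-b'|\lambda(u)-\lambda(v)|}w(dv)\le F_{h(u)}(a,u)\le\alpha\bar f(a).$$
Integrating against $w(du)$ and using symmetry,
$$\mathcal E:=\iint e^{-b'|\lambda(u)-\lambda(v)|}w(du)w(dv)\le2\alpha\bar f(a)W.$$

Let $\nu$ put mass $1/2$ at each endpoint of $J$ and density $b'/2$ inside. This is the weight measure of an interval (Willerton, 2014). Direct integration gives $\int e^{-b'|\lambda-\lambda'|}\nu(d\lambda')=1$ for $\lambda\in J$. The exponential kernel is positive definite, so Cauchy–Schwarz yields $W^2\le\mathcal E\,(1+b'\delta'/2)$.

Therefore $W\le\alpha\bar f(a)(2+b'\delta')$. Integrate over $a$ and sum over $J$. ∎

The next lemma produces the exponent $3/4$. Its use of a net on an enclosing circle comes from Dudley (1974) and Bronshtein and Ivanov (1975).

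**Lemma A.2.** *Let $\Omega\subset\mathbb R^2$ be a closed unit square, and let $t\ge1$ and $M>0$. Let $\mu$ be a finite nonatomic measure on $J\subset[0,1]$, and let $u\mapsto T_u\in\mathbb R^2$ be measurable with $0<|T_u|\le t$. Put*
$$\Omega_u=\Big\{\omega\in\Omega:\int_{v\le u}e^{\langle T_v,\omega\rangle}\mu(dv)\le M\Big\}.$$
*Then, with $\sup\emptyset=0$,*
$$\int\sup_{\omega\in\Omega_u}e^{\langle T_u,\omega\rangle}\,\mu(du)\le CMt^{3/2}.$$

*Proof.* The sets $\Omega_u$ are compact and decreasing in $u$. Where $\Omega_u$ is nonempty, choose a maximizer $\omega_u$ measurably. Let $n_u=T_u/|T_u|$. The ray from $\omega_u$ in direction $n_u$ meets the circle of radius 2 about the center of $\Omega$ at a point $P_u=\omega_u+r_un_u$, with $r_u\ge1$.

Put $\delta=t^{-1/2}$ and take a $\delta$-net of the circle with at most $C/\delta$ points. Classify $u$ by a net point $P$ within $\delta$ of $P_u$, and by the integer $\lfloor|P-\omega_u|^2/\delta^2\rfloor$. There are at most $C\delta^{-3}$ classes.

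Let $u\le v$ be in the same class and put $\Delta=\omega_u-\omega_v$. Since $\omega_v\in\Omega_u$, we have $\langle n_u,\Delta\rangle\ge0$. Thus
$$\delta^2\ge|P-\omega_v|^2-|P-\omega_u|^2=2r_u\langle n_u,\Delta\rangle+2\langle P-P_u,\Delta\rangle+|\Delta|^2\ge2\langle n_u,\Delta\rangle-\delta^2.$$
It follows that $\langle T_u,\omega_u\rangle\le\langle T_u,\omega_v\rangle+1$. The members $u\le v$ of the class therefore contribute at most
$$e\int_{u\le v}e^{\langle T_u,\omega_v\rangle}\mu(du)\le eM.$$
Let $v$ increase to the supremum of the class, and sum over classes. ∎

The last lemma uses a random code for additive noise, in the spirit of Poltyrev (1994). Let $v_d(r)$ be the volume of a ball of radius $r$. We use the following parameters.

- For the box kernel, set $b=d$ and $R=\tau=\zeta=1$.
- For the Gaussian kernel, take any $b\in(0,d]$. Set $R=\sqrt{d+b}$, $\tau=\Pr(|Z|>R)$ and $\zeta=v_d(R)\phi(R)/\tau$, where $\phi(r)=(2\pi)^{-d/2}e^{-r^2/2}$.

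In the Gaussian case, the density $g$ of $\log|Z|$ satisfies $g(\log r)=d\,v_d(r)\phi(r)$ and $(\log g)'(y)=d-e^{2y}$. Hence, for $y\ge0$,
$$\Pr(|Z|>Re^y)\le e^{-by}\tau,\qquad v_d(Re^y)\phi(Re^y)\le e^{-by}\tau\zeta. \tag{6}$$
Also, $(\log g)'\ge-13(b+\sqrt d)$ on the interval of length $1/(b+\sqrt d)$ to the right of $\log R$. Integrating $g$ over this interval gives
$$\zeta\le C(b+\sqrt d)/d. \tag{7}$$

**Lemma A.3.** *For $0<\varepsilon\le1/4$, put*
$$\kappa=\varepsilon^3/4,\qquad \Sigma=(1-e^{-\varepsilon(1-\varepsilon)})^{-1},\qquad\Lambda=\Sigma+\sqrt{\Sigma\zeta/(\kappa\varepsilon)}+\zeta/\kappa,$$
*and let $\rho=(1-3\varepsilon)\alpha/(\tau\Lambda)$ and $G=\min\{\lceil bL/\varepsilon\rceil,\lfloor\varepsilon/\rho\rfloor\}$. For either kernel,*
$$S_K\ge(1-3\varepsilon)^2\alpha G/\Lambda.$$
*In particular, $S_K\ge c\min\{\alpha(1+bL),\tau\}$.*

*Proof.* For $0\le k<G$, put $h_k=h_+e^{-k\varepsilon/b}\in[h_-,h_+]$. Take a cube of large volume $D$. Group $k$ consists of $N_k=\lceil\kappa D/v_d(Rh_k)\rceil$ independent uniform points in the cube, each with mass $\rho/N_k$, and it uses bandwidth $h_k$. The remaining mass, at least $1-\varepsilon$, is uniform on the cube and forms group $G$.

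Suppose the test covariate is a point of group $k<G$. In the Gaussian case, restrict to the event $|Z|>R$, which has probability $\tau$. Condition on the test point and its anchor. All other points remain independent and uniform.

For $0\le i\le k$, put
$$R_i=R\exp(i\varepsilon/b-i\varepsilon^2/d)\ge R\exp\{i\varepsilon(1-\varepsilon)/b\}.$$
Call any other point of group $k-i$ *near* if it lies within $R_ih_k$ of the anchor, and *far* otherwise. For large $D$, the probability that some point is near is at most
$$\sum_i N_{k-i}\,v_d(R_ih_k)/D\le\sum_i2\kappa e^{-i\varepsilon^2}\le\varepsilon.$$

Now multiply the numerator and denominator of (5) by $D$. For the box kernel, far points contribute nothing to the numerator. For the Gaussian kernel, (6) shows that each far point of group $k-i$ contributes at most
$$(\rho/\kappa)\,e^{i\varepsilon^2}v_d(R_i)\phi(R_i)\le\rho\tau\zeta/\kappa.$$
For both kernels, the test atom contributes at most $\rho\tau\zeta/\kappa$.

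The total far contribution is a sum of independent terms. Its mean is at most $\rho\sum_i\Pr(|Z|>R_i)\le\rho\tau\Sigma$, so its variance is at most $\rho^2\tau^2\Sigma\zeta/\kappa$. By Chebyshev's inequality, the whole numerator is at most $\rho\tau\Lambda=(1-3\varepsilon)\alpha$ with conditional probability at least $1-2\varepsilon$.

The uniform background makes the denominator at least $1-2\varepsilon$, except on a boundary event whose probability vanishes as $D\to\infty$. Averaging over the random points, for large $D$,
$$\Pr(p_\infty<\alpha)\ge G\rho\tau(1-3\varepsilon).$$
Some realization of the points attains this bound, which proves the first claim.

For the second, take $\varepsilon=1/4$. Then $1\le\Lambda\le C$ by (7). Together with $S_K\ge\alpha$, this gives $S_K\ge c\alpha(G+1)\ge c\min\{\alpha(1+bL),\tau\}$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Let $t_*\ge32$ be the smallest power of two with $2de^{-t_*^2/2}\le\alpha$. Then $t_*\le C_d\sqrt\ell$ and $\mathfrak m(\|z\|_\infty>t_*)\le\alpha$. Lemma A.1 with $b=256d$ and $\delta=1$ gives
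$$\mathfrak m(\mathcal R\cap\{\|z\|_\infty\le16\})\le C_d\alpha(1+L).$$
It remains to prove, for $t=32,64,\dots,t_*$, that
$$\mathfrak m(\mathcal R\cap\{t/2<\|z\|_\infty\le t\})\le C_d\,\alpha(1+Lt)\sqrt t. \tag{8}$$
Summing (8) over these $t$ gives the stated bound.

*Step 1: localization.* Cut the range of $\log h$ into at most $1+Lt$ intervals of length at most $1/t$. Fix one, and keep only those $u$ whose bandwidth lies in it. Rescale space so that $\theta=h^{-2}\in[1,1+3/t]$ on this interval.

Tile $\mathbb R^d$ by unit cubes $Q$. Let $f_Q$ be the supremum of $F_h(a,1)$ over $a\in Q$ and these bandwidths. Gaussian decay gives $\sum_Qf_Q\le C_d$.

Fix $Q$ and move its center to the origin. If $a\in Q$ and $t/2<\|z\|_\infty\le t$, then $t/4\le\|x(u)\|_\infty\le2t$. So $u$ lies in one of the $d$ sets
$$J_j=\{u:|x_j(u)|\ge t/4,\ \|x(u)\|_\infty\le2t\}.$$
We treat $J_1$; the others are identical.

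*Step 2: natural parameters.* For $a\in Q$, put $\eta=\theta a\in[-1,1]^d$ and
$$e_u(\eta,\theta)=\exp\{\langle\eta,x(u)\rangle-\theta|x(u)|^2/2\}.$$
The ratio $K_h(a-x(u))/e_u(\eta,\theta)=(\theta/2\pi)^{d/2}e^{-\theta|a|^2/2}$ lies in $[1/C_d,C_d]$. Put $M=C_d\alpha f_Q$. Then the contribution of $J_1\times Q$ is at most
$$C_d\int_{J_1}\int_{[-1,1]^d}e_u(\eta,\theta(u))\;\mathbb I\Big\{\int_{J_1\cap[0,u]}e_v(\eta,\theta(u))\,dv\le M\Big\}\,d\eta\,du. \tag{9}$$

*Step 3: planar slices.* Fix $\eta_2,\dots,\eta_d$. The point $\omega=(\eta_1/2,\ t(\theta-1)/3)$ ranges over a unit square. We can write $e_u\,du=e^{\langle T_u,\omega\rangle}\mu(du)$, where $\mu$ does not depend on $\omega$ and
$$T_u=\big(2x_1(u),\,-3|x(u)|^2/(2t)\big),\qquad 0<|T_u|\le10dt.$$
The indicator in (9) is $\mathbb I\{\omega\in\Omega_u\}$, in the notation of Lemma A.2.

For fixed $u$, the function $e^{\langle T_u,\omega\rangle}$ is exponential in $\eta_1$ with rate $|x_1(u)|\ge t/4$. Its integral in $\eta_1$ over any set is at most $4/t$ times its supremum on that set. Lemma A.2 therefore bounds the integral over $(\eta_1,u)$ by $(4/t)\,CM(10dt)^{3/2}$.

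Hence (9) is at most $C_d\alpha f_Q\sqrt t$. Summing over $j$, $Q$ and the bandwidth intervals proves (8).

**Lower bound.** We may take $d=1$, since coordinates on which all covariates vanish cancel from (2).

Let $t$ be the largest perfect square with $12t^2\le\ell$, and take $\alpha$ small enough that $t\ge\max(1,1/L)$. For $j=0,\dots,\sqrt t$, put
$$x_j=t+j\sqrt t,\qquad\eta_j=-\frac{x_j^2}{4t^2},\qquad\theta_j=1+\frac{2t-x_j}{t^2},\qquad m_j=\frac\alpha{16}\,e^{-\eta_jx_j+\theta_jx_j^2/2}.$$
Then $x_j\in[t,2t]$, $\eta_j\in[-1,0)$ and $\theta_j\in[1,1+1/t]$. Also $m_j\le\alpha e^{6t^2}\le\sqrt\alpha$. These choices satisfy
$$(\eta_j-\eta_i)x_i-(\theta_j-\theta_i)\frac{x_i^2}2=-\frac{x_i(x_j-x_i)^2}{4t^2}\le-\frac{(i-j)^2}4. \tag{10}$$

For each integer $0\le k\le Lt^2/2$, let $\sigma_k=h_+e^{-k/t^2}$. Group $k$ has an atom of mass $m_j$ at $\sigma_kx_j$ for each $j$, and this atom uses bandwidth $\sigma_k\theta_j^{-1/2}\in[h_-,h_+]$. The atoms are distinct, because the $x_j$ are integers and nonzero rational powers of $e$ are irrational. Their total mass is at most $1/2$ for small $\alpha$. Put the remaining mass at $0$, as the last group.

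Suppose the test covariate is $\sigma_kx_j$, and write its anchor as $\sigma_ka$. Consider the event $\theta_ja\le\eta_j$. For $k'\le k$, put $r=e^{(k-k')/t^2}$. The kernel weight at $\sigma_{k'}x_i$, divided by the kernel weight at $0$, is
$$\exp\{\theta_ja\,rx_i-\theta_jr^2x_i^2/2\}\le\exp\{\eta_jx_i-\theta_jx_i^2/2-(k-k')\}.$$
Here we used $\eta_j<0$, $\theta_jx_i^2\ge t^2$ and $r^2-1\ge2(k-k')/t^2$. The atom at $0$ has mass at least $1/2$, so (10) gives
$$p_\infty\le\frac\alpha8\sum_{q\ge0}e^{-q}\sum_{i\in\mathbb Z}e^{-i^2/4}<\alpha.$$

The event $\theta_ja\le\eta_j$ equals $\{Z\le-w_j\}$, where $w_j=\sqrt{\theta_j}\,x_j-\eta_j/\sqrt{\theta_j}\in[t,4t]$. Mills' inequality gives
$$m_j\Pr(Z\le-w_j)\ge\frac{m_je^{-w_j^2/2}}{2w_j\sqrt{2\pi}}=\frac{\alpha\,e^{-\eta_j^2/(2\theta_j)}}{32\,w_j\sqrt{2\pi}}\ge\frac{c\alpha}t.$$
There are at least $Lt^{5/2}/2$ atoms. Hence $S_{\rm G}\ge c\alpha Lt^{3/2}\ge c\alpha L\ell^{3/4}$. ∎

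### A.4 Proof of Theorem 2

**Upper bounds.** Laurent and Massart (2000, Lemma 1) give $\Pr(|\chi_d^2-d|>2\sqrt{dy}+2y)\le2e^{-y}$ for $y>0$. Take $b=2\sqrt{d\ell_*}+2\ell_*$. Lemma A.1 yields
$$S_{\rm G}\le s+\alpha(1+\delta\sqrt{2d})(2+2L/\delta+b'L).$$

For (i), take $\delta=d^{-1/2}$. Then $b'\le C\sqrt{d\ell_*}$, and $S_{\rm G}\le C\Psi$.

For (ii), take $\delta=\varepsilon d^{-1/2}$ with $\varepsilon$ fixed. Then $b'\sim2\sqrt{d\ell_*}$, while $s$ and $\alpha(2+2L/\delta)$ are $o(\alpha L\sqrt{d\ell_*})$. Letting $\varepsilon\to0$ gives the constant 2.

**Lower bound in (i).** Let $c_0=\inf_d\Pr(\chi_d^2>d)$, which is positive by the central limit theorem. Under $N(0,(1+b/d)I_d)$, the event $\{|z|^2>d+b\}$ has probability at least $c_0$. The Kullback–Leibler divergence of this law from $N(0,I_d)$ is at most $b^2/(4d)$. By data processing,
$$c_0\log(1/\tau)\le b^2/(4d)+\log2.$$
With $b=\sqrt{c_0d\ell_*}\le d$, this gives $\tau\ge cs^{1/4}$. Since $\Psi\le s\sqrt{\ell_*}\le Cs^{1/4}$, Lemma A.3 yields $S_{\rm G}\ge c\Psi$.

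**Lower bound in (ii).** Fix $\varepsilon\le1/4$ and take $b=2(1-\varepsilon)\sqrt{d\ell_*}$. Since $\sqrt d\ll b\ll d$, the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives
$$\log(1/\tau)\sim b^2/(4d)=(1-\varepsilon)^2\ell_*.$$
Therefore $\rho\lceil bL/\varepsilon\rceil=O(\sqrt{\ell_*}\,e^{-\ell_*}/\tau)\to0$, and eventually $G=\lceil bL/\varepsilon\rceil$. By (7), $\zeta\to0$, so $\Lambda\to\Sigma$. Lemma A.3 gives
$$\liminf\frac{S_{\rm G}}{2\alpha L\sqrt{d\ell_*}}\ge\frac{(1-3\varepsilon)^2(1-\varepsilon)}{\varepsilon\Sigma}.$$
The right side tends to 1 as $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 3

The lower bound is Lemma A.3, so it suffices to prove (3).

Condition on the sorted list. Let $M(a,r)$ be the fraction of the $n+1$ covariates in the ball $\mathcal B(a,r)$, and put $a_h=x(U)+hZ$. Since $|Z|\le1$, any $h\le r\le h'$ satisfy
$$\mathcal B(a_h,h)\subset\mathcal B(a_r,r)\subset\mathcal B(a_h,2h'-h).$$
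Use the first inclusion in the numerator of $\bar p_r$ and the second in its denominator. This gives
$$\bar p_r\ge\bar p_h/\gamma(a_h),\qquad\text{where }\gamma(a)=M(a,2h'-h)/M(a,h)\ge1.$$

The anchor $a_h$ has density $M(a,h)/v_d(h)$, so $\mathbb E\gamma(a_h)\le(2h'/h-1)^d$. By (4),
$$\Pr\Big(\bar p_h>\alpha,\ \inf_{h\le r\le h'}\bar p_r\le\alpha\Big)\le\Pr\{\alpha<\bar p_h\le\alpha\gamma(a_h)\}\le\alpha\{(2h'/h-1)^d-1\}.$$

Cover $[h_-,h_+]$ by $q$ consecutive closed intervals with endpoint ratio $e^{L/q}$. If the overall infimum is at most $\alpha$, consider the first interval on which this happens. Either $\bar p_{h_-}\le\alpha$, or the event above occurs on that interval. Hence
$$\Pr(\inf_hp_h\le\alpha)\le\alpha+\alpha q\{(2e^{L/q}-1)^d-1\}.$$
Letting $q\to\infty$ proves (3). ∎

### A.6 Proof of Theorem 4

Let $g$ be the density of $\log\chi_{d+2}$, and put $a=(d+2)/2$. The function $g$ is unimodal, and Stirling's inequality gives
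$$\max g=2a^ae^{-a}/\Gamma(a)\le\sqrt{(d+2)/\pi}.$$
Its envelope $\bar g(y)=\sup_{h_-\le h\le h_+}g(y-\log h)$ has integral $1+L\max g$.

Let $r(y)$ be the conditional probability, given the data and $\xi$, that the box-kernel LCP with radius $e^y$ is at most $\alpha$. By (1), $\mathbb Er(y)\le\alpha$. Therefore
$$\Pr(p^{\rm r}\le\alpha)=\mathbb E\int g(y-\log\hat h)\,r(y)\,dy\le\alpha\int\bar g(y)\,dy,$$
which is the claimed bound. ∎

### A.7 Proof of Theorem 5

For $j<k$, the increments $\tilde X_j-\tilde X_k=B(h_j^2)-B(h_k^2)$ are jointly independent of the sorted list, $U$ and $\tilde X_k$. By (4), the tie-broken value $\bar p^{(k)}$ is therefore uniform given $\mathcal G_k$.

For $E\in\mathcal G_{\hat k}$, the event $E\cap\{\hat k=k\}$ belongs to $\mathcal G_k$. Hence
$$\Pr(E,\ \bar p^{(\hat k)}\le\alpha)=\sum_k\alpha\Pr(E,\ \hat k=k)=\alpha\Pr(E).$$
Finally, $p^{(k)}\ge\bar p^{(k)}$, with equality almost surely for continuous scores. ∎
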